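\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\init}{init}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\secret}{secret}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{The complexity of incremental reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Papadimitriou and Peng showed that the optimal value of a finite-horizon MDP is cheap to maintain when the model changes only by acquiring new actions: accuracy $\eps$ at horizon $H$ costs $\wt O(H^5/\eps^3)$ amortized time per action, however many states there are. We determine how far this can be improved at high accuracy. We prove, with no complexity assumption, that every algorithm needs $\Omega(H^{3-\gamma}/\eps^2)$ samples per new action, for any $\gamma>0$, once $\eps$ is polynomially small in $H$. This holds even if only the value of the initial state is wanted. We match the lower bound with an algorithm whose amortized time is $\wt O(H^3/\eps^2)$ for all $\eps\le H^{-2}$.
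\end{abstract}

\section{Introduction}

An agent in a changing environment would rather repair its solution than compute a new one. Papadimitriou and Peng \cite{PP23} studied the cost of such repairs for a Markov decision process (MDP) with horizon $H$. When existing actions can be modified, they derived from the Strong Exponential Time Hypothesis ($\mathsf{SETH}$) a lower bound per update that is almost linear in the number of state-action pairs. When actions can only be {\em inserted}, their algorithm Lazy-QVI maintains the optimal value to within $\eps$ in amortized time $\wt O(H^5/\eps^3)$, using samples from the transitions.

The true cost of an insertion was left undetermined. Lazy-QVI draws $\wt O(H^3/\eps^2)$ samples for each new action, and it revisits each sample up to $O(H^2/\eps)$ times. The lower bound for insertions in \cite{PP23} assumes $\mathsf{SETH}$ and amounts to $(1/\eps)^{1-o(1)}$ at horizon three. The usual bandit argument gives $\Omega(H^2/\eps^2)$.

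{\em We show that the first factor in the cost of Lazy-QVI is necessary and that the second can be removed.} Theorem \ref{thm:lower} gives, for every $\gamma>0$, a constant $C$ such that
\[
\Omega(H^{3-\gamma}/\eps^2)\ \text{ samples per insertion are needed when } \eps\le H^{-C}.
\]
Theorem \ref{thm:upper} gives an algorithm with amortized time
\[
\wt O\big(\min\{H^4/\eps^2,\ H^3/\eps^2+H^7\}\big),
\]
for any number of states. Thus the exponents $(5,3)$ of \cite{PP23} can be lowered to $(3,2)$ at high accuracy, and neither can be lowered further. At moderate accuracy both theorems still improve on the earlier bounds, but they do not meet.

\subsection*{Related work}

For a fixed discounted MDP, Azar, Munos and Kappen \cite{AMK13} obtained the cubic dependence on the horizon through a total variance argument. Sidford et al.\ \cite{SWWYY18} attained the same rate in running time, and proved a lower bound for finding a policy in a finite-horizon MDP. When transitions vary with the step, as they do here, $\wt O(H^3/\eps^2)$ samples per state-action pair suffice to find a policy \cite{LWCC20}. The cubic lower bounds we know of either let a trajectory return to the same pair many times, or ask for a policy, so that every step must be solved. Neither applies to our problem, in which each pair is visited at most once and the output is one number.

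Our lower bound uses Shamir's secret sharing \cite{Sha79}. Iterating this scheme to obtain a property that is hard to test is an idea found in Ben-Eliezer, Fischer, Levi and Rothblum \cite{BFLR20}. That small read-once branching programs can decide such properties goes back to Bollig and Wegener \cite{BW03}; at constant width they cannot \cite{New02}. Recovering a Reed--Muller symbol along many disjoint lines is familiar from batch codes \cite{IKOS04}.

Our algorithm keeps from \cite{PP23} the empirical MDP and the use of monotonicity. It takes reference values and one-sided estimates from variance-reduced value iteration \cite{SWWY18,SWWYY18}. It also uses random thresholds in the spirit of distributed counting \cite{HYZ12}, hierarchical nets \cite{KL04}, and the analysis of gradient steps against a moving comparator \cite{HW01,Zin03}.

\subsection*{A brief overview of the main result}

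An advantage of $\eps/H$ can be hidden in an action so that $H^3/\eps^2$ samples are needed to notice it. Such advantages move the value by $\eps$ only if a policy collects them at a large share of the steps. This is the obstacle to a lower bound: if advantages are present at many steps, an algorithm might examine a few random steps and ignore the rest.

We rule this out by giving each part of the horizon one {\em share} of a secret. The agent announces the shares one by one and collects an advantage for each true announcement. The transitions force the announced shares to encode a secret from a prescribed set $Y$. If the real secret is outside $Y$, the agent must lie at $H^{1-O(\gamma)}$ steps. Yet the secret cannot be learned without reading $H^{1-O(\gamma)}$ shares. With iterated Shamir sharing, checking the announcements takes only $W=H^{O(1)}$ memory states.

This creates a second difficulty. The agent's memory is its state, so every share must be available in $W$ different places. If these were copies, the algorithm would read just one, and the bound per action would drop by a factor of $W$. Here we use insertions. The $W$ places hold a Reed--Muller encoding of the shares of $\Omega(W)$ independent secrets. For each secret in turn, new actions rewire the MDP so that every memory state decodes the relevant share along its own line. A rank argument shows that work done for one secret does not help with the others, so a large part of the encoding has to be read.

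\section{Preliminary Definitions}

An {\em incremental MDP} has disjoint state sets $\mS_1,\dots,\mS_{H+1}$ of size at most $S$ each, where $H\ge2$, and an initial state $s_{\init}\in\mS_1$. At first there are no actions. In each round $t\in[T]$ one {\em pair} $e=(s,a)$ is inserted, where $s\in\mS_h$ for some $h\le H$. It has a reward $r_e\in[0,1]$ and a distribution $P_e$ on $\mS_{h+1}$. We write $P_ef$ and $\Var_e(f)$ for the mean and variance of $f$ under $P_e$. The optimal values after round $t$ are
\[
Q_t(e)=r_e+P_eV_t,\qquad V_t(s)=\max_{e=(s,a)}Q_t(e).
\]
The maximum is over the pairs inserted so far, and it is $0$ if there are none. Hence $0=V_0\le V_1\le\dots\le V_T\le H$. After round $t$ the algorithm must report $V_t(s_{\init})$ to within $\eps\in(0,1]$.

\paragraph{Access.} The algorithm knows $T$ and is told $e$ and $r_e$. It may draw a sample from $P_e$, for any pair inserted so far, at unit cost. Arithmetic also has unit cost. As in the analysis of Lazy-QVI, the sequence of insertions is fixed in advance. The notation $\wt O$ hides powers of $\log(TH/\eps)$.

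\section{Hardness of incremental changes}
\label{sec:lower}

\begin{theorem}[Main result, lower bound]
\label{thm:lower}
For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $H$ be sufficiently large, let $S,T\ge H^C$, and put $M=\min\{H,(H/\eps)^{1/C}\}$. Suppose that an algorithm answers each round correctly with probability at least $2/3$. Then on some sequence of $T$ insertions its expected number of samples is
\[
\Omega\big(T\cdot M^{1-\gamma}H^2/\eps^2\big),
\]
where the implied constant depends only on $\gamma$. For $\eps\le H^{-C}$ this is $\Omega(H^{3-\gamma}/\eps^2)$ per insertion.
\end{theorem}

\paragraph{Parameters.} Fix the constants $g=\lceil22/\gamma\rceil$, $b=2^g$, $D=bg$ and $C=2b+3$. Let $q=2^k$ be the largest power of $b$ with $4q^{g+1}\le M$. Then $\F_b\subseteq\F_q$, and $q$ is large when $H$ is, because $M\ge H^{1/C}$. Set
\[
n=b^k=q^g,\quad \Delta=(b/2)^k=n/q,\quad W=b^{bk}=q^D,\quad K=\lfloor q/D\rfloor^D,\quad L=n(q-1).
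\]
There will be $K$ secrets, each with $n$ shares. Note that $4L\le M\le H$ and $K\le W\le M^b$.

\paragraph{The sharing scheme.} We define a linear space $\mC_k$ of functions $x:\F_b^k\to\F_b$, and a linear map $\secret:\mC_k\to\F_b$. The values $x(y)$ are the shares. Let $\mC_0=\F_b$, with $\secret$ the identity. A function $x$ belongs to $\mC_k$ if every restriction $x(y_1,\cdot)$ belongs to $\mC_{k-1}$, and $y_1\mapsto\secret(x(y_1,\cdot))$ is a polynomial of degree at most $b/2$. The coefficient of $y_1^{b/2}$ in this polynomial is $\secret(x)$. Fix a set $Y\subset\F_b$ of size $b/2$.

\begin{lemma}[Properties of the scheme]
\label{lem:share}
\leavevmode
\begin{enumerate}
\item[(a)] Two elements of $\mC_k$ with different secrets differ in at least $\Delta$ shares.
\item[(b)] There is a deterministic branching program $\mB$ of width at most $W$ that reads each share once, in lexicographic order, and accepts exactly the $x\in\mC_k$ with $\secret(x)\in Y$.
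\item[(c)] Let $\mL$ be a set of linear functionals of $(x^1,\dots,x^K)\in\mC_k^K$, each of which depends only on $(x^1(y),\dots,x^K(y))$ for a single $y$. If $\secret(x^\rho)$ lies in the span of $\mL$ for every $\rho$ in a set $J$, then $|\mL|\ge|J|\Delta$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:lower}.

\subsection{Construction of a hard instance}

\paragraph{Encoding.} Draw $x^1,\dots,x^K$ independently and uniformly from $\mC_k$. Fix $G\subseteq\F_q$ of size $\lfloor q/D\rfloor$, and list the points of $G^D$ as $u_1,\dots,u_K$. For $y\in\F_b^k$, let $F_y$ be the $D$-variate polynomial over $\F_q$ with individual degrees below $|G|$ such that $F_y(u_\rho)=x^\rho(y)$ for all $\rho$. Its total degree is at most $q-2$. A univariate polynomial of such degree sums to zero over $\F_q$, and the characteristic is two, so
\begin{equation}
\label{eq:line}
x^\rho(y)=\sum_{\lambda\in\F_q^*}F_y(u_\rho+\lambda c)\qquad\text{for every } c\in\F_q^D.
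\end{equation}
A {\em position} is a pair $i=(y,\lambda)\in\F_b^k\times\F_q^*$. We number the positions $1,\dots,L$ in lexicographic order. A {\em cell} is a pair $(i,u)$ with $u\in\F_q^D$, and its {\em content} is $F_y(u)$.

\paragraph{States.} A {\em gate} is a tuple $(i,u,v,z)$, where $(i,u)$ is a cell and $v,z\in\F_q$. The gate is {\em true} if $v$ is the content of the cell. There are $\Gamma=LWq^2$ gates. A gate at position $i$ has an entry state in $\mS_{2i}$ and an exit state in $\mS_{2i+1}$. Every step after the first also has a winning and a losing state. No step has more than $Wq^2+2\le S$ states.

\paragraph{Reward.} Losing states have no actions. The winning state of step $h\le H$ has one action, which leads to the next winning state and pays $1$ if $h>2L$. All other rewards are zero. A winning state of step at most $2L+1$ therefore has value $H'=H-2L\ge H/2$.

\paragraph{Transitions.} Let
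\[
\kappa=\frac1{4L},\qquad \alpha=\frac{48q^2\eps}{H}\le\frac14,\qquad m=\Big\lfloor\frac{T}{3\Gamma}\Big\rfloor.
\]
Each remaining action has a target state and a {\em weight} $\omega\in[0,1]$. It leads to its target with probability $1-\kappa$, to the winning state with probability $\kappa\omega$, and otherwise to the losing state.

The entry of each gate has $m$ {\em hidden actions}, whose target is the exit of that gate. One of them, chosen uniformly and independently for each gate, is {\em designated}. The designated action of a true gate has weight $1/2+\alpha$. All other hidden actions have weight $1/2$.

\paragraph{Update sequence.} The actions described so far are inserted first. Then come $K$ stages, which add {\em links} between gates.

To describe the links, name the states in each layer of $\mB$ by distinct elements of $\F_q^D$. We turn $\mB$ into a program $\mB'$ that reads one symbol of $\F_q$ at each position. Its state before position $(y,\lambda)$ is $(c,z)$, where $c$ is the state of $\mB$ before share $y$, and $z$ is the sum of the symbols read so far for $y$. After the last symbol for $y$, it passes the sum to $\mB$ as share $y$ and resets $z$ to zero. It rejects if the sum is outside $\F_b$ or if $\mB$ rejects. A {\em move} $(i,c,z,v)$ consists of reading $v$ at position $i$ in state $(c,z)$ without rejecting.

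In stage $\rho$, the move $(i,c,z,v)$ with $i=(y,\lambda)$ is assigned the gate
\[
(i,\ u_\rho+\lambda c,\ v,\ z).
\]
Different moves get different gates, because $\lambda\ne0$. Whenever one move can follow another in $\mB'$, we insert a link from the exit of the earlier gate, whose target is the entry of the later gate. We also link $s_{\init}$ to the gates of the moves out of the starting state. All links of stage $\rho$ have weight $\rho/K$.

The links do not depend on the random choices. There are at most $Kq\Gamma\le M^{2b+2}\le T/3$ of them. The number $m\Gamma$ of hidden actions lies between $T/6$ and $T/3$. We pad the end of the sequence with arbitrary insertions to make its length $T$.

\subsection{Analysis}

Until it reaches a winning or losing state, a deterministic policy follows a single route of alternating links and hidden actions. If their weights are $\omega_1,\omega_2,\dots$, its value is
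\begin{equation}
\label{eq:route}
\sum_j\kappa H'(1-\kappa)^{j-1}\omega_j.
\end{equation}
There are at most $2L$ terms, and each coefficient $\kappa H'(1-\kappa)^{j-1}$ is at least $H/(16L)$. Let $\theta_\rho$ be the value of \eqref{eq:route} for $2L$ weights that are alternately $\rho/K$ and $1/2+\alpha$.

\begin{lemma}[$V$-value, initial state]
\label{lem:value}
At the end of stage $\rho$, the value of $s_{\init}$ equals $\theta_\rho$ if $\secret(x^\rho)\in Y$. Otherwise it is at most $\theta_\rho-3\eps$.
\end{lemma}

The next two lemmas concern a {\em reader}, that is, a randomized procedure that learns about $x^1,\dots,x^K$ only by adaptively reading the contents of cells.

\begin{lemma}[From samples to cells]
\label{lem:simulate}
Let $p\in(0,1)$. An algorithm that draws $Z$ samples in expectation on the random instance can be simulated exactly by a reader that reads at most
\[
4p\Gamma+\frac{8\kappa\alpha^2Z}{p^2m}
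\]
cells in expectation.
\end{lemma}

\begin{lemma}[Many cells must be read]
\label{lem:read}
Suppose that, for each $\rho\in[K]$, a reader decides whether $\secret(x^\rho)\in Y$ with success probability at least $5/8$. Then it reads at least $K\Delta/(4q)$ cells in expectation.
\end{lemma}

These three lemmas are also proved in Appendix \ref{app:lower}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Simulate the algorithm by Lemma \ref{lem:simulate} with $p=q^{-6}$. Guess that $\secret(x^\rho)\in Y$ exactly when the estimate at the end of stage $\rho$ exceeds $\theta_\rho-3\eps/2$. By Lemma \ref{lem:value}, each guess is correct with probability at least $2/3$, so Lemma \ref{lem:read} applies. We have $K\ge W/(2D)^D$ and $\Gamma\le q^4\Delta W$. For large $q$ it follows that
\[
4p\Gamma+\frac{8\kappa\alpha^2Z}{p^2m}\ \ge\ \frac{K\Delta}{4q}\ \ge\ \frac{\Gamma}{4(2D)^Dq^5}\ \ge\ 8p\Gamma.
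\]
Therefore
\[
Z\ \ge\ \frac{p^3m\Gamma}{2\kappa\alpha^2}\ =\ \Omega\Big(T\cdot\frac{L}{q^{22}}\cdot\frac{H^2}{\eps^2}\Big).
\]
Finally, $L/q^{22}\ge q^{g-21}/2=\Omega(M^{1-\gamma})$, because $q^{g+1}=\Omega(M)$ and $22/(g+1)\le\gamma$. Some instance in the support of our distribution costs at least $Z$.
\end{proof}

\begin{remark}
The same bound holds for running time when each transition is given explicitly, as the uniform distribution on a long array of next states. Fill the arrays with independent samples, so that reading a new entry amounts to drawing a sample. If the arrays are long enough, then with probability $0.99$ no value moves by more than $\eps/4$. Each guess above is then still correct with probability at least $5/8$.
\end{remark}

\section{A matching algorithm}
\label{sec:upper}

\begin{theorem}[Efficient algorithm]
\label{thm:upper}
There is an algorithm that, with probability at least $2/3$, maintains $V_t(s)$ to within $\eps$ for all states and all rounds, and has amortized time $\wt O(\min\{H^4/\eps^2,\ H^3/\eps^2+H^7\})$.
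\end{theorem}

Lazy-QVI allows an error of order $\eps/H$ at every step. We instead allow pair $e$ an error of order $\eps x_e$, where the {\em level} $x_e$ ranges from about $1/H$ to $1$. The levels need only have a bounded expected sum along an optimal policy. There is a cheap choice of levels, but it depends on future insertions. We compete with that choice by taking gradient steps.

The algorithm has three parts: coarse values, a schedule of levels computed from them, and fine values. All proofs are in Appendix \ref{app:upper}. Notation is independent of Section \ref{sec:lower}. Let $\ell$ be a sufficiently large constant multiple of $\ln(TH/\eps)$. The constants inside $\Theta(\cdot)$ are also sufficiently large.

\paragraph{The empirical MDP.} When $e$ arrives, we draw $N=\Theta(H^3\ell/\eps^2)$ samples and replace $P_e$ by the uniform distribution on them.

\begin{lemma}[Empirical values]
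\label{lem:empirical}
If $\eps\le H^{-2}$, then with probability at least $0.99$ this replacement changes no value $V_t(s)$ by more than $\eps/2$.
\end{lemma}

From now on, $P_e$, $V_t$ and $Q_t$ refer to the empirical MDP, whose entire insertion sequence we regard as fixed. Each lemma below is conditional on the success of those before it.

\paragraph{Coarse values.} Let $0=f_0\le f_1\le\cdots\le H$ be functions on the next states of $e$. A {\em tracker} of size $n$ draws independent $s_j\sim P_e$ and uniform thresholds $\theta_j\in[0,H]$, for $j\in[n]$. It maintains
\[
Z_t(e)=\frac Hn\,\big|\{j:\theta_j<f_t(s_j)\}\big|,
\]
an unbiased estimate of $P_ef_t$. Each state keeps its uncrossed thresholds in a heap. A threshold is crossed at most once, so a tracker costs $\wt O(n)$ time over all rounds.

Given $\tau\in(0,1]$, equip each pair with a tracker of size $\Theta(H^4\ell/\tau^2)$ that follows $\bar V_t$. Define, from the last step backwards, $\bar Q_t(e)=r_e+Z_t(e)$ and $\bar V_t(s)=\min\{H,\max_{e=(s,a)}\bar Q_t(e)\}$.

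\begin{lemma}[Coarse values]
\label{lem:coarse}
The values $\bar Q_t,\bar V_t$ are nondecreasing in $t$ and take amortized time $\wt O(H^4/\tau^2)$. With probability at least $0.99$ they are always within $\tau$ of $Q_t,V_t$.
\end{lemma}

Let $u$ be the power of two in $(1/(2H),1/H]$, and set $\tau=u/20$. We store all changes of values, so that past values can be looked up by binary search. Each pair defines a pseudometric on rounds,
\[
d_e(t,t')=\sqrt{\Var_e(V_t-V_{t'})}.
\]

\begin{lemma}[Distances]
\label{lem:distance}
There are estimates $\wh d_e(t,t')$, each computable from $\bar V_t$ and $\bar V_{t'}$ in time $\wt O(H^2)$, such that with probability at least $0.99$ all of them satisfy $|\wh d_e-d_e|\le1$.
\end{lemma}

\paragraph{The schedule.} Each pair has a level $x_e\in\{1,\frac12,\dots,u\}$. For each level $y<1$ it also has a list $\mT_{e,y}$ of rounds, and each listed round has a {\em scale}. Initially the list contains only round $0$, with scale $\infty$.

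Suppose that $x_e=x>u$ in round $t$. Let $\sigma\ge1$ be the smallest power of two for which $\mT_{e,x/2}$ contains a round $t'$ of scale at least $2\sigma$ with $\wh d_e(t,t')\le2\sigma$. Round $0$ shows that $\sigma\le H$. To {\em refine} $e$ means to append $t$ to $\mT_{e,x/2}$, with scale $\sigma$ and {\em parent} $t'$, and to halve $x_e$. The {\em price} of this refinement is $\min\{H^3,\sigma^2/x^2\}$, which is at least $1$.

Each state has a {\em label} $X(s)\in[0,1]$, initially $0$. The {\em slack} of $e=(s,a)$ is $g_e(X)=X(s)-P_eX$. Expected slacks telescope along any policy, so we aim to keep levels not much larger than slacks. Let $\lambda=u/(4\ell)$, and let
\[
w(s)=1+(\text{number of actions at } s)+\sum_eP_e(s),
\]
counting the pairs inserted so far. Algorithm \ref{alg} describes one round.

\begin{algorithm}[!htbp]
\caption{Inserting a pair in round $t$}
\label{alg}
\begin{algorithmic}[1]
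\State Add the pair to the empirical MDP and update $\bar Q,\bar V$
\State Set $x_e\leftarrow1$ for every $e$ that is new or for which $\lfloor\bar Q(e)\rfloor$ changed
\State Enqueue every $e$ that is new or for which $\lfloor\bar Q(e)/\tau\rfloor$ changed
\While{the queue is not empty}
\State Dequeue $e=(s,a)$; estimate $g_e(X)$ by $\wh g$, using $\Theta(H^2\ell)$ fresh samples \Comment{a {\em test}}
\If{$\bar Q_t(e)\ge\bar V_t(s)-3\tau$ and $\wh g<x_e-2u$} \Comment{a {\em push}}
\State Draw $s'\sim P_e$
\State $X(s)\leftarrow\min\{1,X(s)+\lambda/w(s)\}$, \ $X(s')\leftarrow\max\{0,X(s')-\lambda/w(s')\}$
\State If $x_e>u$, refine $e$ with probability $x_e/\text{price}$
\State Enqueue $e$, and a uniformly random pair at $s'$ if there is one
\State Enqueue a pair $e'$ drawn with probability proportional to $P_{e'}(s)$, if there is one
\EndIf
\EndWhile
\State Update the fine values, from the last step backwards
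\end{algorithmic}
\end{algorithm}

\begin{lemma}[Schedule]
\label{lem:schedule}
With probability at least $0.95$, the following all hold.
\begin{enumerate}
\item[(a)] The total price of all refinements is $\wt O(TH^3)$.
\item[(b)] The schedule takes total time $\wt O(TH^7)$.
\item[(c)] At the end of each round $t$, every pair $e=(s,a)$ with $Q_t(e)=V_t(s)$ has $x_e\le g_e(X)+3u$.
\end{enumerate}
\end{lemma}

\paragraph{Fine values.} The fine values $U_t$ are the output, and they have no influence on the schedule. Let $\eta=\eps/16$ and $U_0=0$. Each pair has a second tracker $Z'_t(e)$, of size $\Theta(H^3\ell/\eta^2)$, that follows $U_t$.

For each round $t$ in $\mT_{e,y}$ we also keep an estimate $A_{e,y}(t)$ of $P_eU_t$, starting with $A_{e,y}(0)=0$. If $t$ has scale $\sigma$ and parent $t'$, then $A_{e,y}(t)$ is $A_{e,y}(t')$ plus the average of $U_t-U_{t'}$ over
\begin{equation}
\label{eq:anchor}
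\Theta\Big(\frac{\ell^3\sigma^2}{(\eta y)^2}+\frac{\ell^2H}{\eta y}\Big)
\end{equation}
fresh samples from $P_e$. If this number exceeds $N$, we use the exact mean instead.

Put $E_t(e)=Z'_t(e)$ if $x_e=1$. Otherwise put $E_t(e)=A_{e,x_e}(t_e)+Z'_t(e)-Z'_{t_e}(e)$, where $t_e$ is the last round in $\mT_{e,x_e}$. Finally, let
\[
U_t(s)=\max\Big\{U_{t-1}(s),\ \max_{e=(s,a)}\big(r_e+E_t(e)-\eta x_e\big)\Big\}.
\]

\begin{lemma}[Fine values]
\label{lem:fine}
Let $\eps\le H^{-2}$. With probability at least $0.99$, we have $0\le V_t-U_t\le\eps/2$ for all $t$, and the fine values take total time $\wt O(TH^3/\eps^2)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Lemma \ref{lem:coarse}, applied to the original MDP with $\tau=\eps$, gives the bound $\wt O(H^4/\eps^2)$. For the other bound, run Algorithm \ref{alg} with accuracy $\min\{\eps,H^{-2}\}$ and combine Lemmas \ref{lem:empirical}--\ref{lem:fine}.
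\end{proof}

\section{Discussion}

At high accuracy, an insertion costs about as much as learning the new action well enough to find a good policy. Asking for only one number does not lower the exponent, and asking for all values after every insertion does not raise it. Three questions remain open. For constant $\eps$, our bounds place the exponent of $H$ above $2$ and at most $4$. The lower bound relies on many stages of rewiring, so it does not settle the cost of estimating the value of a fixed MDP. Finally, the analysis of the algorithm refers to future values, so it does not cover insertions chosen in response to earlier answers.

\begin{thebibliography}{SWWYY18}
\small
\bibitem[AMK13]{AMK13} M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. {\em Machine Learning}, 2013.
\bibitem[BFLR20]{BFLR20} O. Ben-Eliezer, E. Fischer, A. Levi and R. D. Rothblum. Hard properties with (very) short PCPPs and their applications. {\em ITCS}, 2020.
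\bibitem[BW03]{BW03} B. Bollig and I. Wegener. Functions that have read-once branching programs of quadratic size are not necessarily testable. {\em Information Processing Letters}, 2003.
\bibitem[HW01]{HW01} M. Herbster and M. K. Warmuth. Tracking the best linear predictor. {\em JMLR}, 2001.
\bibitem[HYZ12]{HYZ12} Z. Huang, K. Yi and Q. Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. {\em PODS}, 2012.
\bibitem[IKOS04]{IKOS04} Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Batch codes and their applications. {\em STOC}, 2004.
\bibitem[KL04]{KL04} R. Krauthgamer and J. R. Lee. Navigating nets: simple algorithms for proximity search. {\em SODA}, 2004.
\bibitem[LWCC20]{LWCC20} G. Li, Y. Wei, Y. Chi and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900.
\bibitem[New02]{New02} I. Newman. Testing membership in languages that have small width branching programs. {\em SIAM Journal on Computing}, 2002.
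\bibitem[PP23]{PP23} C. Papadimitriou and B. Peng. The complexity of non-stationary reinforcement learning. arXiv:2307.06877.
\bibitem[Sha79]{Sha79} A. Shamir. How to share a secret. {\em Communications of the ACM}, 1979.
\bibitem[SWWY18]{SWWY18} A. Sidford, M. Wang, X. Wu and Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. {\em SODA}, 2018.
\bibitem[SWWYY18]{SWWYY18} A. Sidford, M. Wang, X. Wu, L. F. Yang and Y. Ye. Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492.
\bibitem[Zin03]{Zin03} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. {\em ICML}, 2003.
\end{thebibliography}

\appendix

\section{Missing proofs from Section \ref{sec:lower}}
\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:share}]
(a) By linearity, it suffices to count the nonzero shares of an $x$ with nonzero secret. A nonzero polynomial of degree $b/2$ is nonzero at $b/2$ or more points of $\F_b$. So at least $b/2$ restrictions $x(y_1,\cdot)$ have a nonzero secret, and induction applies.

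(b) View the shares as the leaves of a $b$-ary tree of depth $k$. For each of the $k$ ancestors of the current leaf, the program stores the secrets of its completed children. When a node is completed, the program checks the degree condition and replaces these secrets by the secret of the node. At the root it also checks membership in $Y$. It stores at most $bk$ elements of $\F_b$.

(c) Order the monomials in $y_1,\dots,y_k$ by the exponent of $y_k$, breaking ties by that of $y_{k-1}$, and so on. Let $\mu=(y_1\cdots y_k)^{b/2}$. We claim that a polynomial $f$ with no monomial above $\mu$ defines an element of $\mC_k$, whose secret is the coefficient of $\mu$. To see this, write $f=\sum_\nu f_\nu(y_1)\,\nu$ over monomials $\nu$ in $y_2,\dots,y_k$. No $\nu$ that occurs is above $\mu'=(y_2\cdots y_k)^{b/2}$, and $f_{\mu'}$ has degree at most $b/2$. By induction, $f(y_1,\cdot)$ lies in $\mC_{k-1}$ and has secret $f_{\mu'}(y_1)$. The claim follows.

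Now consider tuples $(f^1,\dots,f^K)$ of polynomials with individual degrees at most $b/2$, where $f^\rho=0$ for $\rho\notin J$. They form a space of dimension $|J|(b/2+1)^k$. If $|\mL|<|J|\Delta$, some nonzero tuple is annihilated by $\mL$. Let $\nu$ be the largest monomial occurring in it. Then $\nu$ divides $\mu$, and we multiply every $f^\rho$ by $\mu/\nu$.

By the claim, the new tuple lies in $\mC_k^K$, and one of its secrets with index in $J$ is nonzero. But each functional in $\mL$ involves a single point $y$, where all $K$ values were multiplied by the same scalar. So the new tuple is still annihilated by $\mL$. This contradicts the assumption on the span of $\mL$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:value}]
No link present has weight above $\rho/K$, so no route has value above $\theta_\rho$.

Suppose that $\secret(x^\rho)\in Y$. Run $\mB'$, giving it the symbol $F_y(u_\rho+\lambda c)$ at position $(y,\lambda)$ and state $(c,z)$. The component $c$ stays fixed while share $y$ is read. By \eqref{eq:line}, the program $\mB$ therefore receives $x^\rho$ and accepts. All gates of this run are true, so their designated actions give a route of value $\theta_\rho$.

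Suppose that $\secret(x^\rho)\notin Y$. A route that has fewer than $L$ links, or that uses a link of an earlier stage, falls short of $\theta_\rho$ by at least $H/(16LK)$. This is at least $3\eps$, because $48LK\le12M^{b+1}\le M^C\le H/\eps$. Any other route is an accepting run of $\mB'$. The shares it passes to $\mB$ differ from $x^\rho$ in at least $\Delta$ places, by Lemma \ref{lem:share}(a). By \eqref{eq:line}, each wrong share involves a gate that is not true. The route thus falls short by at least $\alpha\Delta H/(16L)=3\eps q^2\Delta/L\ge3\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:simulate}]
The $\chi^2$-divergence of a transition of weight $1/2+\alpha$ from one of weight $1/2$ is $4\kappa\alpha^2$, and this bounds the KL divergence. Let $N_0=\lfloor p^2/(2\kappa\alpha^2)\rfloor$. By Pinsker's inequality, the laws of $N_0$ samples from the two transitions are at total variation distance at most $p$.

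The reader chooses the designated actions itself. Independently for each hidden action, it prepares two infinite tapes of samples, one for each weight. They are coupled so that their first $N_0$ entries agree with probability at least $1-p$. An action is {\em opened} at the start if these entries disagree. Otherwise it is opened when its $(N_0+1)$-st sample is requested.

When a designated action is opened, the reader reads the cell of its gate, and so learns which tape is the right one. In every other case the next sample is known without reading anything. The simulation is therefore exact. The number $O$ of opened actions satisfies
\[
\E[O]\le pm\Gamma+\frac{Z}{N_0+1}\le pm\Gamma+\frac{2\kappa\alpha^2Z}{p^2}.
\]

It remains to show that at most $4\E[O]/m$ cells are read in expectation. Fix the contents, the tapes and the algorithm's coins. The execution now depends on the designated actions only through whether each opened action is designated. Until a gate's designated action is found, it is thus uniform among the unopened actions of the gate. While fewer than $m/2$ actions of the gate are open, each opening finds it with probability at most $2/m$. Such openings cause at most $2\E[O]/m$ reads in expectation. Every other read is caused by a gate with at least $m/2$ open actions, and there are at most $2O/m$ of these.
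\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:read}]
The content $F_y(u)$ is an $\F_b$-linear function of $(x^1(y),\dots,x^K(y))$. Written in a basis of $\F_q$ over $\F_b$, it consists of at most $q$ functionals of the kind in Lemma \ref{lem:share}(c).

Condition on the reader's coins and on everything it read, and let $R$ be the number of cells read. Then $(x^1,\dots,x^K)$ is uniform on the affine subspace given by the observed values of at most $qR$ such functionals. Let $J$ be the set of $\rho$ for which $\secret(x^\rho)$ lies in their span. Every other secret is uniform on $\F_b$, and the guess about it is correct with probability $1/2$. Hence $\Pr[\rho\in J]\ge1/4$ for every $\rho$. Lemma \ref{lem:share}(c) gives $q\E[R]\ge\Delta\E|J|\ge K\Delta/4$.
\end{proof}

\section{Missing proofs from Section \ref{sec:upper}}
\label{app:upper}

We use Bernstein's inequality in the following form. The average of $n$ independent copies of a variable in $[0,B]$ with variance $v$ is within $\sqrt{2v\ell/n}+B\ell/n$ of its mean, except with probability $2e^{-\ell}$. All union bounds are over $(TH\ell)^{O(1)}$ events, which our choice of $\ell$ permits.

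\begin{proof}[Proof of Lemma \ref{lem:empirical}]
This is the total variance argument of \cite{AMK13}. Fix a round. In this proof $P_e,V$ refer to the original MDP and $\wh P_e,\wh V$ to the empirical one. The samples of $e$ are independent of $\wh V$ on the next step, so
\[
\xi_e:=|\wh P_e\wh V-P_e\wh V|\le\sqrt{2\ell\Var_e(\wh V)/N}+H\ell/N.
\]
Since $\eps\le H^{-2}$, this is at most $1/H$, and hence $|\wh V-V|\le1$.

If $e=(s,a)$ is optimal in the original MDP, then $(V-\wh V)(s)\le P_e(V-\wh V)+\xi_e$. If it is optimal in the empirical MDP, then $(\wh V-V)(s)\le P_e(\wh V-V)+\xi_e$. It thus suffices to bound $\E\sum\xi_e$ along either optimal policy, under the original transitions.

In both cases $|\wh V(s)-P_e\wh V|\le3$, so $\Var_e(\wh V)\le P_e(\wh V^2)-\wh V(s)^2+6H$. These bounds telescope, giving $\E\sum\Var_e(\wh V)\le6H^2$. By Cauchy--Schwarz, $\E\sum\xi_e\le\sqrt{12H^3\ell/N}+H^2\ell/N\le\eps/2$.
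\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coarse}]
Suppose that a tracker is independent of the functions it follows. Let $t'\le t$ and $\mu=P_e(f_t-f_{t'})$. Then $Z_t(e)-Z_{t'}(e)$ is an average of independent $\{0,H\}$-valued variables with mean $\mu$ and variance at most $H\mu$. Except with probability $2e^{-\ell}$,
\begin{equation}
\label{eq:tracker}
|Z_t(e)-Z_{t'}(e)-\mu|\le\sqrt{2H\mu\ell/n}+H\ell/n.
\end{equation}
The coarse values on step $h+1$ are independent of the trackers on step $h$. Taking $t'=0$ shows that each step adds an error of at most $\tau/H$. Monotonicity follows by backward induction. A value changes only when a pair arrives or a threshold is crossed, which gives the time bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:distance}]
For each pair $e$, draw once and for all $\lceil32H^2\ell\rceil$ independent samples $(s_j,s'_j)$ from $P_e\times P_e$. Let $\|f\|^2$ be the average of $(f(s_j)-f(s'_j))^2/2$, and set $\wh d_e(t,t')=\|\bar V_t-\bar V_{t'}\|$.

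For $f=V_t-V_{t'}$ and $d=d_e(t,t')$, the summands lie in $[0,H^2]$, with mean $d^2$ and variance at most $H^2d^2$. Bernstein's inequality gives $|\|f\|^2-d^2|\le d/4+1/32$, so $|\|f\|-d|\le1/2$. Passing from $V$ to $\bar V$ changes the seminorm by at most $4\tau\le1/2$.
\end{proof}

We turn to the schedule. Extend the sequence by $V_t=V_T$ for $t>T$. Consider the dyadic intervals of rounds with the $J=1+\lceil\log_2T\rceil$ lengths $1,2,\dots,2^{J-1}$. Let $\Lambda=J\ln(1+H)\ge J$. We compare the labels with
\[
\Phi_t(s)=\frac1\Lambda\sum_{I\ni t}\ln\big(1+V_{\max I}(s)-V_t(s)\big)\in[0,1],
\]
where the sum is over the $J$ dyadic intervals containing $t$, and $\Phi_0=0$. This function is used only in the analysis. Put $R_e(I)=P_e(V_{\max I}-V_{\min I})$. By monotonicity, $\sum_IR_e(I)\le JH$.

\begin{lemma}[Future variance gives slack]
\label{lem:slack}
If $e$ is pushed in round $t$, then
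\[
g_e(\Phi_t)\ge-\frac u4+\frac1{4H\Lambda}\sum_{I\ni t}\frac{d_e(t,\max I)^2}{1+R_e(I)}.
\]
\end{lemma}

\begin{proof}
Let $e=(s,a)$. The condition for a push gives $V_t(s)-Q_t(e)\le5\tau=u/4$. Fix $I\ni t$, and let $f=V_{\max I}-V_t\ge0$. Since $e$ is still available in round $\max I$,
\[
f(s)\ge Q_{\max I}(e)-V_t(s)\ge P_ef-u/4.
\]
Hence $\ln(1+f(s))\ge\ln\mu-u/4$, where $\mu=1+P_ef\le1+R_e(I)$. For $y\in[1,2H]$ we have
\[
\ln\mu-\ln y+\frac{y-\mu}{\mu}=\int_\mu^y\frac{z-\mu}{\mu z}\,dz\ge\frac{(y-\mu)^2}{4H\mu}.
\]
Taking expectations with $y=1+f$ gives $\ln\mu-P_e\ln(1+f)\ge\Var_e(f)/(4H\mu)$. Now sum over $I$ and divide by $\Lambda$.
\end{proof}

Call a push {\em bad} if $x_e>u$ and $g_e(\Phi_t)<2x_e$ when it starts, and {\em good} otherwise.

\begin{lemma}[Bad pushes are cheap]
\label{lem:bad}
The refinements made during bad pushes of any one pair have total price $\wt O(H^3)$.
\end{lemma}

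\begin{proof}
Fix $e$, a level $x$ and a scale $\sigma$. There are $O(\log^2H)$ choices of $(x,\sigma)$. Let $t_1<\dots<t_m$ be the rounds in which a bad push refines $e$ from level $x$ with scale $\sigma$. The level is reset between any two of them, and $\bar Q(e)$ is nondecreasing in $[0,H+1]$, so $m\le H+2$. If $\sigma=1$, the total price is at most $m/u^2=O(H^3)$.

Let $\sigma\ge2$. When $t_{j+1}$ was appended, $t_j$ was in the list with scale $\sigma$, and yet $\sigma/2$ was not chosen. Hence $\wh d_e(t_j,t_{j+1})>\sigma$, and so $d_e(t_j,t_{j+1})\ge\sigma/2$.

Let $I_j$ be the smallest dyadic interval containing $t_j$ and $t_{j+1}$. Its midpoint separates them, so the intervals $I_j$ are distinct. Both pushes were bad. Lemma \ref{lem:slack} therefore gives
\[
d_e(t,\max I_j)^2\le9H\Lambda x\,(1+R_e(I_j))\qquad\text{for } t\in\{t_j,t_{j+1}\}.
\]
By the triangle inequality, $\sigma^2\le144H\Lambda x\,(1+R_e(I_j))$. Summing over $j$ yields
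\[
(m-1)\,\frac{\sigma^2}{x^2}\le\frac{144H\Lambda}{x}\,(m+JH)=\wt O(H^3).
\]
The one remaining refinement has price at most $H^3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:schedule}]
Fix the coarse values and the distance estimates. Call a test {\em accurate} if $|\wh g-g_e(X)|\le u/4$. Each test is accurate except with conditional probability $2e^{-\ell}$. For now, stop the process at the first inaccurate test, or after an arbitrary fixed number of tests. Our bounds will not depend on that number. Consider the potential
\[
\Psi=\sum_sw(s)\,\big(X(s)-\Phi_t(s)\big)^2,
\]
which starts at zero.

{\bf Changes between rounds.} An insertion increases the total weight by $2$, and so increases $\Psi$ by at most $2$. Next consider the term of $\Phi_t(s)$ belonging to one dyadic length. Within an interval $I$, its logarithm decreases from at most $V_{\max I}(s)-V_{\min I}(s)$ to zero. It follows that $\sum_t|\Phi_t(s)-\Phi_{t-1}(s)|\le2JH/\Lambda\le2H$. The function $\Phi_t$ vanishes on states that never receive an action, and the other states have total weight at most $3T$. All these changes together increase $\Psi$ by at most $2T+2\cdot3T\cdot2H\le14TH$.

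{\bf Changes in a push.} Clipping to $[0,1]$ cannot move a label away from $\Phi_t$, and $w\ge1$. So the expected change of $\Psi$ in a push of $e$ is at most
\[
2\lambda\big(g_e(X)-g_e(\Phi_t)\big)+2\lambda^2.
\]
Let $x$ be the level at the start of the push. We know that $g_e(X)\le x-7u/4$, that $g_e(\Phi_t)\ge-u/4$ by Lemma \ref{lem:slack}, and that $\lambda\le u/4$. For a bad push, the expected change is therefore at most $2\lambda x$. For a good push, either $x=u$ or $g_e(\Phi_t)\ge2x$. In both cases $g_e(X)-g_e(\Phi_t)\le-x/2$, and the expected change is at most $-\lambda x/2$.

{\bf Price and time.} Let $G$ and $B$ be the expected sums of $x$ over the good and the bad pushes. Since $\Psi\ge0$,
\[
\lambda G/2\le14TH+2\lambda B.
\]
A push at level $x>u$ incurs an expected price of exactly $x$. Thus $B$ is the expected price incurred in bad pushes, which is $\wt O(TH^3)$ by Lemma \ref{lem:bad}. It follows that $G=\wt O(TH^3)$ too. The expected total price is at most $G+B$, and the expected number of pushes is at most $(G+B)/u=\wt O(TH^4)$.

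Each push causes at most three tests, and line 3 causes $O(TH^2)$ more. By Markov's inequality, with probability at least $0.98$ the price is $\wt O(TH^3)$ and there are $\wt O(TH^4)$ tests. Take the fixed limit on tests to be just above this bound. With probability at least $0.99$ all tests up to the limit are accurate, and in the intersection of these events the process is never stopped.

A test takes time $\wt O(H^2)$. A push needs $O(H)$ distance estimates to find the price, and so takes time $\wt O(H^3)$. Line 11 is implemented by choosing a random occurrence of $s$ among the empirical samples. This proves (a) and (b).

{\bf Slack between tests.} Fix a pair $e=(s,a)$. Lowering $X(s)$ reduces its slack by at most $\lambda p$, where $p=1/w(s)$. Raising the label of a next state $s''$ reduces it by at most $\lambda p$, where $p=P_e(s'')/w(s'')$. In either case $e$ is then enqueued with conditional probability at least $p$.

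Starting from any test of $e$, the quantity $\exp(\sum p)\cdot\mathbf 1\{e\text{ has not been enqueued}\}$ is therefore a supermartingale. Except with probability $e^{-\ell}$, the slack of $e$ drops by at most $\lambda\ell=u/4$ for as long as $e$ is not enqueued. With probability at least $0.99$ this holds for all tests.

Now let $Q_t(e)=V_t(s)$. Suppose that the last test of $e$ before the end of round $t$ took place in round $t'$. The pair has not been enqueued since, so that test caused no push and $\lfloor\bar Q(e)/\tau\rfloor$ has not changed. As $1/\tau$ is an integer, $x_e$ has not changed either. Moreover,
\[
\bar Q_{t'}(e)\ge\bar Q_t(e)-\tau\ge\bar V_t(s)-3\tau\ge\bar V_{t'}(s)-3\tau.
\]
The test must then have found $\wh g\ge x_e-2u$. At the end of round $t$ we thus have $g_e(X)\ge x_e-2u-u/4-u/4$, which proves (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fine}]
Fix the whole schedule. We show by backward induction on the step that
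\begin{equation}
\label{eq:fine}
|E_t(e)-P_eU_t|\le\eta x_e
\end{equation}
for every pair, at the end of every round. If this holds on step $h$ and all later steps, the definition of $U_t$ gives on those steps
\begin{equation}
\label{eq:sandwich}
U_t\le V_t\qquad\text{and}\qquad U_t(s)\ge r_e+P_eU_t-2\eta x_e\quad\text{for every } e=(s,a).
\end{equation}
In particular, $0\le V_t-U_t\le2\eta H\le1$ there.

Let $e$ belong to step $h-1$. The fine values on step $h$ are independent of the fine samples of $e$, so we may fix them. If $x_e=1$, then \eqref{eq:fine} follows from \eqref{eq:tracker} with $t'=0$ and $\mu\le H$.

Otherwise $\lfloor\bar Q(e)\rfloor$ has not changed since round $t_e$. Hence $P_e(V_t-V_{t_e})\le1+2\tau$, and so $P_e(U_t-U_{t_e})\le3$. By \eqref{eq:tracker}, the increment $Z'_t(e)-Z'_{t_e}(e)$ has error at most $\eta u/2$.

Next consider any round $t_1$ in a list $\mT_{e,y}$, with scale $\sigma$ and parent $t_0$. The function $U_{t_1}-U_{t_0}$ takes values in $[0,H]$. Its standard deviation under $P_e$ is at most $d_e(t_1,t_0)+1\le2\sigma+2\le4\sigma$. With the sample size \eqref{eq:anchor}, its mean is estimated to within $\eta y/(2\ell)$. Scales at least double from a round to its parent, so round $0$ is reached in at most $\ell$ such steps. Thus $A_{e,x_e}(t_e)$ has error at most $\eta x_e/2$, and \eqref{eq:fine} follows.

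Now follow an optimal policy of round $t$ from any state $s$. By \eqref{eq:sandwich} and Lemma \ref{lem:schedule}(c), summing over the pairs on the trajectory,
\[
V_t(s)-U_t(s)\le2\eta\,\E\sum x_e\le2\eta\Big(\E\sum g_e(X)+3uH\Big)\le2\eta\,(1+3)=\eps/2.
\]

Finally, the trackers cost $\wt O(H^3/\eps^2)$ per pair. By \eqref{eq:anchor} and the cap $N$, a refinement costs $\wt O(\text{price}/\eps^2+H^2/\eps)$. Each pair has $\wt O(H)$ refinements and resets. After a pair arrives, $E_t(e)-\eta x_e$ changes only at these events or when a threshold is crossed. Lemma \ref{lem:schedule}(a) now bounds the total time by $\wt O(TH^3/\eps^2)$.
\end{proof}

\end{document}
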